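# The Three-Halves Prior for Posterior Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior averaging information criterion (PAIC) of Zhou (2020) scores a Bayesian model, prior included, by the posterior mean of its out-of-sample log-likelihood. We ask which prior this score rewards when the parameter is in fact drawn from a smooth density $w$. The answer is never $w$. For regular models on a compact parameter set we find, to order $n^{-2}$, how much the best prior gains over $w$. The optimization is over all priors, including discrete ones and ones that depend on the sample size. In exponential families and canonical generalized linear models the optimum is attained by $w^{3/2}$ in the natural parameter. In general it is given by an explicit orthogonal projection. In particular, no prior removes the factor two by which posterior averaging inflates the Kullback-Leibler risk. PAIC itself ranks smooth priors by the same three-halves law, and it favors the true prior only if its penalty is halved.

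## 1 Introduction

A Bayesian model consists of a likelihood and a prior, so a criterion for comparing Bayesian models is also a criterion for comparing priors. Ando (2007) and Zhou (2020) assess a model by the posterior averaged discrepancy
$$\eta=E_{\tilde y}E_{\vartheta|\mathbf y}\log g(\tilde y|\vartheta).$$
Zhou's PAIC estimates $\eta$, carries the prior inside its penalty, and allows the prior to change with the sample size. Work on such criteria has concentrated on how well they estimate $\eta$. We study what $\eta$ rewards.

Consider the situation most favorable to a Bayesian: the likelihood is correct, and the parameter is drawn from a known density $w$. Two questions arise.

1. With a fixed smooth prior, posterior averaging has Kullback-Leibler risk about $p/n$, twice that of a plug-in estimate. Can some other prior, perhaps a discrete one tuned to $n$, remove the factor two?
2. Which prior is best, and is it $w$?

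The first answer is no. The second is that $w$ is always beaten, and that the best prior is
$$\pi^*\propto w^{3/2}\,\pi_H^{-1/2}$$
whenever the maximum likelihood prior $\pi_H$ of Hartigan (1998) exists. In the natural parameter of an exponential family, $\pi_H$ is constant. We also solve the problem when $\pi_H$ does not exist.

The main difficulty is the lower bound. An arbitrary prior has no Laplace expansion, and its posterior need not resemble a normal distribution. Such priors are real competitors: if the divergence is replaced by its square, a lattice prior beats the smooth priors already at first order (Section 4.1).

Section 2 reviews the comparison of priors by Kullback-Leibler risk. Section 3 proves the main theorem and relates it to PAIC. Section 4 treats the normal model, where the law holds exactly, and logistic regression. Section 5 discusses the scope of the results. The lemmas are proved in the supplemental materials.

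## 2 Kullback-Leibler divergence and the choice of prior

Let $\mathbf y=(y_1,\dots,y_n)$ be independent observations from $g(\cdot|\theta)$, where $\theta\in\Theta\subset\mathbb R^p$. Write $L$ for the likelihood, $\vartheta$ for a draw from the posterior under a prior $\pi$, and
$$K(\theta,\vartheta)=E_\theta\log\frac{g(\tilde y|\theta)}{g(\tilde y|\vartheta)}.$$

One way to assess $\pi$ is by the divergence of the predictive density $E_{\vartheta|\mathbf y}\,g(\cdot|\vartheta)$ from the truth. This risk is $p/(2n)$ to first order. Its dependence on a smooth prior at order $n^{-2}$ was studied by Hartigan (1998), Komaki (2006), Aslan (2006) and Sweeting et al. (2006). Watanabe (2015) showed that cross-validation and WAIC reproduce that dependence. For this risk our second question has an immediate answer. If $\theta\sim w$, the predictive density under $w$ is the Bayes rule (Aitchison, 1975), so no prior improves on $w$.

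Posterior averaging takes the logarithm first. Up to a term free of $\pi$, the loss $-\eta$ equals $E_{\vartheta|\mathbf y}K(\theta,\vartheta)$. This is the Gibbs generalization error of Watanabe (2009), and it underlies the expected deviance of Plummer (2008). For a fixed smooth prior in a regular model, its mean is known to be $p/n+o(1/n)$.

The Bayes argument now fails. The best data-dependent distribution for $\vartheta$ is a point mass, with risk about $p/(2n)$. Bounds valid for all procedures, such as the van Trees inequality (Gill and Levit, 1995) and the second-order bounds of Levit (1980) and Bickel (1981), therefore fall short by a factor two. A sharp bound has to use the fact that $\vartheta$ comes from a posterior. To our knowledge, no such bound over all priors has been given, even at first order.

## 3 The prior preferred by posterior averaging

### 3.1 Posterior averaged risk of a prior

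Let $E$ denote expectation when $\theta\sim w$ and the data are drawn given $\theta$. The risk of a prior is
$$r_n(\pi)=E\,E_{\vartheta|\mathbf y}K(\theta,\vartheta).$$
Minimizing $r_n$ is the same as maximizing $E\eta$. The posterior mean under $\pi$ is written $\bar\theta_\pi$.

Put $\ell=\log g(y|\theta)$, denote its derivatives by subscripts, and sum over repeated indices. Let $I_{ab}$ be the Fisher information and $I^{ab}$ its inverse. Define
$$\Gamma_{ab,c}=E_\theta[\ell_{ab}\ell_c],\qquad K_{abc}=-E_\theta\ell_{abc},\qquad \gamma_a=I^{bc}\Gamma_{ab,c},\qquad k_a=I^{bc}K_{abc}.$$
Differentiating $I_{ab}=-E_\theta\ell_{ab}$ gives
$$\partial_cI_{ab}=K_{abc}-\Gamma_{ab,c}.\tag{1}$$

For vector-valued functions of $\theta$, let $(u,v)=I^{ab}u_av_b$ and $\|v\|_w^2=\int(v,v)\,w\,d\theta$. Let $\mathcal P$ be the orthogonal projection, for this norm, onto the closure of $\{\nabla h:h\in C^\infty(\mathbb R^p)\}$. Finally, set
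$$s=\nabla\log w,\qquad \xi=\tfrac32s-\tfrac12\gamma.$$

### 3.2 The three-halves law

**Theorem 3.1.** *Assume the following regularity conditions.*

- *C1: $\Theta$ is compact and convex with nonempty interior. On a neighborhood of $\Theta$, $g(y|\theta)$ is positive and smooth in $\theta$. For each $j$, the derivatives of $\ell$ of orders $1,\dots,j$ are bounded there by a function $M_j(y)$ with $\sup_\theta E_\theta M_j^i<\infty$ for all $i$.*
- *C2: Distinct points of $\Theta$ give distinct distributions, and $I(\theta)$ is positive definite on $\Theta$.*
- *C3: The density $w$ is smooth, has compact support in the interior of $\Theta$, and $w^{1/8}$ is Lipschitz.*

*Then there is a sequence $c_n=p/n+o(1/n)$, depending only on the model and on $w$, with the following properties.*

*(i) If $\pi\propto w^\alpha e^h$ on $\Theta$, with $\alpha\ge0$ and $h$ smooth (and $w^0\equiv1$), then*
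$$r_n(\pi)=c_n+\frac{\|\nabla\log\pi-\xi\|_w^2}{2n^2}+o(n^{-2}).$$

*(ii) With the infimum taken, for each $n$, over all probability measures on $\Theta$,*
$$\inf_\pi r_n(\pi)=c_n+\frac{\|\xi-\mathcal P\xi\|_w^2}{2n^2}+o(n^{-2}).$$

*(iii) Every sequence of priors $\pi_n$ that attains the infimum up to $o(n^{-2})$ satisfies*
$$n(\bar\theta_{\pi_n}-\bar\theta_w)\to\tfrac12I^{-1}(s-\mathcal P\gamma)(\theta)\quad\text{in probability.}$$

Condition C3 holds for the eighth power of any smooth bump function. It gives $|s|\le Cw^{-1/8}$, so $E|s|^8<\infty$. It also gives $\mathcal Ps=s$, because $\nabla\log(w+\delta)\to s$ as $\delta\to0$.

*Proof.* Fix an arbitrary prior, and write $\langle\cdot\rangle$ for the posterior average with $\theta$ held fixed. Put $\varepsilon=n^{-1/2}$, $R=n^{1/50}$ and
$$U=\frac{\vartheta-\theta}{\varepsilon},\qquad \lambda=\frac{|U|^{300}}{R^{300}+|U|^{300}},\qquad B=(1-\lambda)U.$$
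Then $(1-\lambda)|U|^j\le R^j$ for $j\le300$, so $B$ is a smooth truncation of $U$ with $|B|\le R$. Let $m^a,\kappa^{ab},\kappa^{abc},\dots$ be the posterior cumulants of $B$. With $\hat\theta$ the maximum likelihood estimate, define
$$Z=\frac{\hat\theta-\theta}{\varepsilon},\qquad D=m-Z,\qquad \mathcal E=E|D|^2,\qquad t=\langle\lambda(1+|U|^2)\rangle,\qquad \tau=Et.$$

We use three conventions.

- A quantity is *negligible* if its absolute value is at most $o(1)(n^{-1}+\mathcal E+\tau)$, uniformly in the prior. Lemma A.2 lists the negligible terms that we drop.
- The *weight* of a product of cumulants is its total number of indices. A product of weight $j$ is $O(R^j)$.
- An *even polynomial* is a finite sum of products of weight 2 or 4. Its coefficients are smooth functions of $\theta$, possibly multiplied in weight 2 by a component of $s$, and they do not depend on $n$ or $\pi$. We write $x\simeq x'$ if $x-x'$ equals $\varepsilon^2EQ$ plus a negligible quantity, for some even polynomial $Q$.

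*Step 1: expansion of the risk.* Write $I(u,v)=I_{ab}u^av^b$. Split $nK=(1-\lambda)nK+\lambda nK$ and expand the first part. For a quartic form $K_4$,
$$nK=\tfrac12I(B,U)+\tfrac\varepsilon6K_{abc}B^aB^bB^c+\varepsilon^2K_4(B)+\lambda nK+O(\varepsilon^3R^5+\varepsilon R\lambda|U|^2).$$
Since $\langle U\rangle=m+\langle\lambda U\rangle$, and $EI(Z,\langle\lambda U\rangle)$ is negligible, we get $nr_n\simeq T_1+T_2+T_3$, where
$$\begin{aligned}
T_1&=\tfrac12E[I_{ab}\operatorname{Cov}(B^a,U^b)]+\tfrac\varepsilon6E[K_{abc}(\kappa^{abc}+3m^a\kappa^{bc})],\\
T_2&=E\big[\tfrac12I(m,m)+\tfrac\varepsilon6K_{abc}m^am^bm^c\big],\\
T_3&=E\big[\langle\lambda nK\rangle+\tfrac12I(D,\langle\lambda U\rangle)\big].
\end{aligned}$$

By Lemma A.4, the first term satisfies
$$T_1\simeq\tfrac p2+\tfrac\varepsilon2E[(k_a-s_a-\gamma_a)m^a].$$
In the second term put $m=Z+D$. Lemma A.5 gives
$$T_2\simeq E\big[\tfrac12I(Z,Z)+\tfrac\varepsilon6K_{abc}Z^aZ^bZ^c\big]+\varepsilon E[(\gamma_a-s_a)D^a]+\tfrac12EI(D,D).$$
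Put $m=Z+D$ in $T_1$ as well, and collect the terms free of $D$ into $b_n$. Then $b_n$ does not depend on the prior, and $b_n\to p$ by Lemma A.1(a). With $v_n=ID/\varepsilon$ and one fixed even polynomial $Q$,
$$nr_n=b_n+\varepsilon^2E\big[Q+\tfrac12(v_n,v_n)-(v_n,\xi-\tfrac12k)\big]+T_3+\text{negligible}.\tag{2}$$

*Step 2: the tail term.* On $\{|U|\le R^2\}$ we have $nK\ge\frac13I(U,U)$ for large $n$. There,
$$\tfrac12|I(D,U)|\le\tfrac14I(D,D)+\tfrac34nK.$$
On $\{|U|>R^2\}$ we have $|I(D,U)|\le C|U|^2/R+C|Z||U|$, whose contribution is negligible. By C1 and C2, $nK\ge c|U|^2$ everywhere. Therefore
$$T_3\ge c\tau-\tfrac14E[\langle\lambda\rangle I(D,D)]-\text{negligible}.$$
With $\beta=1-\frac12\langle\lambda\rangle\in[\frac12,1]$, equation (2) becomes
$$nr_n\ge b_n+\varepsilon^2E\big[Q+\tfrac\beta2(v_n,v_n)-(v_n,\xi-\tfrac12k)\big]+c\tau-\text{negligible}.\tag{3}$$

*Step 3: smooth priors.* By Lemma A.6, $EQ$ has the same limit $Q_\infty$ along all sequences of priors with $\mathcal E+\tau=O(R^4/n)$. Define
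$$c_n=\frac{b_n}{n}+\frac1{n^2}\Big(Q_\infty-\tfrac12\|\xi-\tfrac12k\|_w^2\Big).$$
For the priors in (i), Lemma A.1(b) gives $\tau=o(1/n)$ and $v_n\to\nabla\log\pi-\frac12k$ in $L^2$. Hence $\mathcal E=O(1/n)$ and $|T_3|\le C(\tau+\sqrt{\mathcal E\tau})=o(1/n)$. Now (2) gives (i). Choosing $\alpha=0$ and $\nabla h$ close to $\mathcal P\xi$ gives the upper bound in (ii).

*Step 4: arbitrary priors.* Let $\pi_n$ attain the infimum up to $o(n^{-2})$. By Step 3, $nr_n(\pi_n)\le b_n+C\varepsilon^2$. Absorbing the negligible terms of (3) gives
$$c(\mathcal E+\tau)\le C\varepsilon\sqrt{\mathcal E}+\varepsilon^2(C+|EQ|).$$
Since $|EQ|\le CR^4$, we get $\mathcal E+\tau=O(R^4/n)$. Thus $EQ\to Q_\infty$, and the same inequality now gives $\mathcal E+\tau=O(1/n)$. Negligible terms are therefore $o(1/n)$, and $\beta\to1$ in probability.

Put $\xi^\perp=\xi-\mathcal P\xi$ and $v^*=\mathcal P\xi-\frac12k$, so that $\xi-\frac12k=v^*+\xi^\perp$. By Lemma A.7,
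$$E(v_n,\xi^\perp)\to-\tfrac12E(k,\xi^\perp)=E(v^*,\xi^\perp).$$
By dominated convergence, $E[(v^*,v^*)/\beta]\to\|v^*\|_w^2$. Completing the square in (3) yields
$$n^2\{r_n(\pi_n)-c_n\}\ge\tfrac12\|\xi^\perp\|_w^2+\tfrac12E\big[\beta\,(v_n-v^*/\beta,\;v_n-v^*/\beta)\big]+o(1).$$
This proves (ii), and shows that $v_n\to v^*$ in $L^2$.

Finally, $n(\bar\theta_{\pi_n}-\hat\theta)=I^{-1}v_n+\langle\lambda U\rangle/\varepsilon$, and the last term has $L^1$ norm at most $\tau/\varepsilon\to0$. For the prior $w$ the corresponding limit of $v_n$ is $s-\frac12k$. Since $\mathcal P\xi-s=\frac12(s-\mathcal P\gamma)$, statement (iii) follows. ∎

Hartigan's maximum likelihood prior is the solution of $\nabla\log\pi_H=\gamma$. It exists in every one-parameter model. In the natural parameter of an exponential family $\ell_{ab}$ is not random, so $\gamma=0$.

**Corollary 3.2.** *Assume C1–C3.*

*(a) If $\pi_H$ exists, then $\pi^*\propto w^{3/2}\pi_H^{-1/2}$ satisfies $r_n(\pi^*)=\inf_\pi r_n(\pi)+o(n^{-2})$.*

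*(b) The true prior is never optimal:*
$$n^2\Big\{r_n(w)-\inf_\pi r_n(\pi)\Big\}\to\tfrac18\|s-\mathcal P\gamma\|_w^2>0.$$

*(c) For every sequence of priors and every nonempty open set $O\subset\Theta$,*
$$\liminf_{n\to\infty}\;n\sup_{\theta\in O}E_\theta E_{\vartheta|\mathbf y}K(\theta,\vartheta)\ge p.$$

*Proof.* In (a), $\nabla\log\pi^*=\xi=\mathcal P\xi$. For (c), apply (ii) with $w$ supported in $O$.

The limit in (b) is $\frac12\|s-\mathcal P\xi\|_w^2$ by Pythagoras' theorem, and this equals the stated value. If it were zero, $s-\gamma$ would be orthogonal to all gradients. Then $w$ would solve the elliptic equation
$$\partial_a\{I^{ab}(\partial_bw-\gamma_bw)\}=0$$
in the interior of $\Theta$. By Harnack's inequality, a nonnegative solution that vanishes at an interior point vanishes identically. This contradicts C3. ∎

We next show that the computable criterion has the same preference as its target. Let $J_n$ be the average negative Hessian of the functions $\log\{g(y_i|\cdot)\pi^{1/n}\}$. Let $I_n$ be the sum of the outer products of their gradients, divided by $n-1$. With both evaluated at the posterior mode, define
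$$\mathrm{PAIC}_\nu(\pi)=-2E_{\vartheta|\mathbf y}\log L(\vartheta)+\nu\operatorname{tr}(J_n^{-1}I_n).$$
Zhou's criterion has $\nu=2$.

**Proposition 3.3.** *Assume C1–C3. Let $\pi\propto e^h$ with $h$ smooth, and let $\pi_U$ be uniform on $\Theta$. For each interior $\theta$, the quantity $\frac n2\{\mathrm{PAIC}_\nu(\pi)-\mathrm{PAIC}_\nu(\pi_U)\}$ converges in $P_\theta$-probability to*
$$\Phi_\nu=\tfrac12(\nabla h,\nabla h)+\tfrac{\nu+1}2\,\partial_a(I^{ab}h_b)+\tfrac{\nu-1}2(\gamma,\nabla h).$$
*With $\xi_\nu=\frac{\nu+1}2s-\frac{\nu-1}2\gamma$,*
$$\int\Phi_\nu\,w\,d\theta=\tfrac12\|\nabla h-\xi_\nu\|_w^2-\tfrac12\|\xi_\nu\|_w^2.$$

*Proof.* Let $W=(\vartheta-\hat\theta)/\varepsilon$, let $\hat J$ be the observed information per observation, and put $\Delta=\log L(\hat\theta)-\log L(\vartheta)$. Under $\pi_U$ the posterior is proportional to $e^{-\Delta}$, where
$$\Delta=\tfrac12W'\hat JW+\varepsilon C(W)+o_p(\varepsilon),\qquad C(W)=\tfrac16K_{abc}W^aW^bW^c.$$
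Under $N(0,\hat J^{-1})$, the covariance of $\frac12W'\hat JW$ with a form of degree $j$ is $j/2$ times the mean of that form. The mean of $C(W)W^a$ tends to $\frac12I^{ab}k_b$. Laplace's method therefore gives
$$\operatorname{Cov}(\Delta,W^aW^b)\to I^{ab},\qquad \varepsilon^{-1}\operatorname{Cov}(\Delta,W^a)\to(1-2)\,\tfrac12I^{ab}k_b.$$
Replacing $\pi_U$ by $\pi$ changes $\langle\Delta\rangle$ by $\operatorname{Cov}(\Delta,e^h)/\langle e^h\rangle$. Expanding $e^h$ at $\hat\theta$ shows that $n$ times this change tends to
$$\tfrac12(\nabla h,\nabla h)+\tfrac12I^{ab}h_{ab}-\tfrac12(k,\nabla h).$$

The posterior mode moves by $u/n+o_p(1/n)$, where $u=I^{-1}\nabla h$. Up to $o_p(1/n)$, the matrix $J_n$ then changes by $(K_{abc}u^c-h_{ab})/n$, and $I_n$ changes by $(\Gamma_{ac,b}+\Gamma_{bc,a})u^c/n$. The term $\nabla h/n$ in each gradient contributes only $O_p(n^{-2})$, because the gradients sum to zero at the mode. So $n$ times the change in the trace tends to
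$$I^{ab}h_{ab}+(2\gamma-k,\nabla h).$$
By (1), $\partial_a(I^{ab}h_b)=I^{ab}h_{ab}+(\gamma-k,\nabla h)$. Combining the two limits gives $\Phi_\nu$, and integration by parts gives its integral. ∎

Proposition 3.3 has two consequences. First, $\xi_2=\xi$. Suppose that many independent groups have parameters drawn from $w$, and that a common prior is selected from a finite list of smooth positive priors by total PAIC. As the group size and then the number of groups grow, PAIC ranks the candidates by their distance from $\xi$, as in Theorem 3.1(i).

Second, Corollary 3.2(b) shows that $\mathcal P\xi_\nu=s$ only for $\nu=1$. Halving the penalty is thus the only rescaling that makes the criterion favor the true prior. The limit $\Phi_1$ is a weighted form of the score of Hyvärinen (2005). It agrees with the expression of Watanabe (2015, Theorem 1) for cross-validation and WAIC in a correct model.

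The proof of Theorem 3.1 borrows two devices. Integration by parts in the true parameter is the device behind the van Trees inequality. Studying a posterior through its response to one more observation is the cavity method of spin glass theory (Talagrand, 2011); Kariya (2026) analyzes this response in singular models with given priors. Here the two are combined with a truncation whose errors are paid for by the risk itself, which makes (3) uniform over priors.

## 4 Examples

### 4.1 A case with closed-form expression for the risk

Let the observations be normal with mean $\theta\in\mathbb R^p$ and covariance $\sigma^2$ times the identity. Measure everything in units of $\sigma/\sqrt n$. Then the sample mean $x$ has unit covariance and $2nr_n=E|\vartheta-\theta|^2$. Let $\varphi$ be the standard normal density and $f_\pi(x)=\int\varphi(x-\vartheta)\,\pi(d\vartheta)$.

**Proposition 4.1.** *Let $w$ be any distribution with finite variance, and let $\pi$ be any prior, possibly improper, with $0<f_\pi<\infty$. For every $n$,*
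$$2nr_n(\pi)=2p-\tfrac94E|\nabla\log f_w(x)|^2+E\big|\nabla\log f_\pi(x)-\tfrac32\nabla\log f_w(x)\big|^2.$$

*Proof.* Put $a=\nabla\log f_\pi$ and $b=\nabla\log f_w$. The posterior has mean $x+a$ and total variance $p+\operatorname{div}a\ge0$. By the identities of Brown (1971),
$$E|x+a-\theta|^2=p-E|b|^2+E|a-b|^2.$$
If $E|a|^2=\infty$, both sides of the claim are infinite. Otherwise, integrate by parts against smooth cutoffs increasing to one. Monotone convergence gives $E(p+\operatorname{div}a)=p-E[a\cdot b]$. Add the two expressions and complete the square. ∎

Suppose that $w$ is centered normal with variance $\sigma_w^2$ in each coordinate. The best of all priors is then centered normal with variance, in the original units,
$$\sigma_\pi^2=\tfrac13\big(2\sigma_w^2-\sigma^2/n\big)_+.$$
Indeed, if $2\sigma_w^2\ge\sigma^2/n$, this prior has $f_\pi\propto f_w^{3/2}$. Otherwise the last term in Proposition 4.1 equals $E|\bar\theta_\pi(x)+cx|^2$ for some $c>0$. The posterior mean is a monotone map, so $E[x\cdot\bar\theta_\pi(x)]\ge0$, and the point mass at zero is optimal. In this second case the risk of the true prior exceeds the minimum by the factor $2/(1+n\sigma_w^2/\sigma^2)$. For informative priors the effect is therefore of first order.

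This model also shows why irregular priors could not be ignored in Theorem 3.1. Take $p=1$, and replace the loss by $(2nK)^2=(\vartheta-\theta)^4$. The normal limit law produced by smooth positive priors gives risk 12. Now let $\pi$ be counting measure on a lattice of angular frequency $\mu$ in the present units. By Poisson summation,
$$f_\pi(x)\propto1+2\sum_{j\ge1}\rho^{j^2}\cos(j\mu x),\qquad \rho=e^{-\mu^2/2}.$$
If $\theta$ has a fixed density in the original units, it becomes uniform modulo the lattice as $n\to\infty$. In that limit $\vartheta-x$ is independent of $x-\theta$. With "avg" denoting the average over one period, the risk tends to
$$12+\operatorname{avg}\frac{12f_\pi''+f_\pi''''}{f_\pi}=12-2\rho^2\mu^2(\mu^2-12)+O(\mu^4\rho^3).$$
This is less than 12 for large $\mu$. So the optimality of smooth priors depends on the loss, and it does not follow from a convolution theorem.

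### 4.2 Bayesian logistic regression

Consider logistic regression with bounded random covariates whose second moment matrix is positive definite, and with coefficients in a compact convex set. Conditions C1 and C2 hold. The Hessian $\ell_{ab}$ depends only on the covariates, and the score has conditional mean zero given them. Hence $\gamma=0$, as for any canonical link.

The optimal prior on the coefficients is therefore proportional to $w^{3/2}$, whatever the covariate distribution. Using the true prior costs
$$\frac1{8n^2}\int\frac{\nabla w'\,I^{-1}\,\nabla w}{w}\,d\theta+o(n^{-2}).$$
With an intercept alone, suppose that the success probability $u$ has true density $f$. On that scale the optimal prior is proportional to $f(u)^{3/2}\{u(1-u)\}^{1/2}$.

## 5 Discussion and concluding remarks

The posterior averaged discrepancy charges a model for its posterior spread, even when that spread is correct. Sharpening the prior reduces the spread by an amount linear in the change, while it harms the posterior mean only quadratically. The two effects balance at the exponent $3/2$. No prior can reduce the spread enough to change the leading term $p/n$.

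This is a property of the target $\eta$, so estimating $\eta$ more accurately will not remove it. If a single posterior draw is to be used for prediction, $\eta$ is the relevant target and $\pi^*$ is the prior to use. If the aim is to learn the distribution of the parameter across groups, Proposition 3.3 points to the halved penalty instead.

Theorem 3.1 assumes a correct, regular model of fixed dimension on a compact set. Outside the normal model we have not treated noncompact parameter sets. The optimal prior for misspecified or singular models also remains open.

## Supplemental materials: lemmas for the proof of Theorem 3.1

### Notation

We assume C1–C3 and keep the notation of the proof of Theorem 3.1. Put
$$S_a=\sum_i\ell_a(y_i),\qquad X^a=\varepsilon I^{ab}S_b,\qquad H_{ab}=\varepsilon\sum_i\{\ell_{ab}(y_i)+I_{ab}\}.$$
The letter $Y$ denotes any random quantity whose moments under $P_\theta$, of every order, are bounded uniformly in $n$ and in $\theta\in\operatorname{supp}w$. It may change from line to line. In particular $X=Y$ and $H=Y$.

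Let $z$ be a further observation from $g(\cdot|\theta)$. A superscript $z$ means that the posterior has been updated with $z$. With $M=1+M_4(z)$, we write $x=O_z(\delta)$ if $E_z[M^i|x|]\le C_i\delta$ for every $i$.

Since $w$ has compact support, integration by parts in $\theta$ gives
$$E[(\partial_a+s_a+S_a)\Psi(\theta,\mathbf y)]=0.\tag{4}$$
If $\Psi$ is a symmetric function of the $n+1$ observations, the same identity reads
$$E[\{\partial_a+s_a+(n+1)\ell_a(z)\}\Psi(\theta,\mathbf y,z)]=0.\tag{5}$$
Every $\Psi$ used below is continuously differentiable in $\theta$, and C1 supplies the integrability.

The posterior itself does not depend on $\theta$. Because $|U||\nabla_U\lambda|\le300\lambda$, we have $\varepsilon\partial_aB^b=-\delta_a^b+O(\lambda)$. A translation changes only the first cumulant. Hence a product $\psi$ of weight $j$ satisfies
$$\varepsilon\partial_a\psi=-\partial\psi/\partial m^a+O(R^{j-1}\langle\lambda\rangle).\tag{6}$$
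Finally, $\mathcal D^a$ is the derivation that appends the index $a$ to a cumulant. Thus $\mathcal D^am^b=\kappa^{ab}$ and $\mathcal D^a\kappa^{bc}=\kappa^{abc}$. It is the derivative under exponential tilting by $B^a$.

### Proofs of the lemmas

The expansions in the first lemma are classical; see Lindley (1980) and Hartigan (1998). We prove the integrated form that is needed.

**Lemma A.1.** *(a) We have $Z=X+\varepsilon Y$ and*
$$I_{ab}Z^b+\tfrac\varepsilon2K_{abc}Z^bZ^c=\varepsilon S_a+\varepsilon H_{ab}X^b+\varepsilon^2Y.$$
*(b) For $\pi\propto w^\alpha e^h$, we have $\tau=o(1/n)$ and $E|v_n-\nabla\log\pi+\frac12k|^2\to0$.*

*Proof.* Let $Y_0$ be the supremum over $\vartheta\in\Theta$ of $\varepsilon|\nabla\log L(\vartheta)-E_\theta\nabla\log L(\vartheta)|$. The Sobolev and Rosenthal inequalities give $Y_0=Y$. Since $c|U|^2\le nK\le C|U|^2$,
$$-C|U|^2-Y_0|U|\le\log\{L(\vartheta)/L(\theta)\}\le-c|U|^2+Y_0|U|.\tag{7}$$
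So $|Z|\le CY_0$, and $\hat\theta$ is interior except with probability smaller than any power of $1/n$. Taylor's formula gives
$$\varepsilon\partial_a\log L(\vartheta)=\varepsilon S_a-I_{ab}U^b+\varepsilon H_{ab}U^b-\tfrac\varepsilon2K_{abc}U^bU^c+O\{\varepsilon^2Y(1+|U|)^3\}.\tag{8}$$
Evaluating (8) at $\hat\theta$ proves (a).

For (b), put $\omega=w^{1/8}$. The event $\{\omega(\theta)<n^{-1/3}\}$ has probability $O(n^{-8/3})$. Since $t$ and $|v_n|$ are $O(n)$, this event can be ignored.

Outside it, $\omega$ and $\pi$ vary by a bounded factor on a ball of radius $cn^{-1/3}$ about $\theta$, and $\pi(\theta)\ge cn^{-8\alpha/3}$. Restricting to $|U|\le1/(1+Y_0)$ and using (7) gives
$$\int\pi(\vartheta)\frac{L(\vartheta)}{L(\theta)}\,dU\ge c\,\pi(\theta)(1+Y_0)^{-p}.$$
For $|U|\ge CY_0$ the likelihood ratio is at most $e^{-c|U|^2}$. Hence, when $Y_0\le n^{1/10}$, the posterior mass outside the ball of half that radius is $O(e^{-cn^{1/3}})$. The same bounds show that $\langle|U|^j\rangle=Y$ for every $j$. Since $\lambda\le n^{-6}|U|^{300}$, we get $\tau=o(1/n)$.

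Let $\chi$ be a smooth cutoff supported in the ball and equal to one on the smaller ball. Integration by parts in $\vartheta$ gives $\langle\nabla\chi+\chi\nabla\log(L\pi)\rangle=0$. Insert (8) and subtract its value at $\hat\theta$. With $W=U-Z$,
$$\varepsilon^{-1}I_{ab}\langle W^b\rangle=\langle\chi\,\partial_a\log\pi\rangle+(H_{ab}-K_{abc}Z^c)\langle W^b\rangle-\tfrac12K_{abc}\langle W^bW^c\rangle+\varepsilon Y.$$
The right side is bounded by $Y/\omega(\theta)$. It is uniformly square integrable because $E\omega^{-8}<\infty$. For fixed $\theta$, the Bernstein–von Mises theorem and the moment bounds give $\langle W\rangle\to0$ and $\langle W^bW^c\rangle\to I^{bc}$ in probability. So the right side tends to $\partial_a\log\pi-\frac12k_a$. Since $D=\langle W\rangle-\langle\lambda U\rangle$, (b) follows. ∎

**Lemma A.2.** *The following quantities are negligible:*
$$E[|Y|\langle\lambda(1+|U|)\rangle],\qquad \varepsilon R^3E[(1+|s|)|Y|t],\qquad \varepsilon^2E[(1+|s|)|Y||D|],\qquad \varepsilon E[(R+|Y|)|D|^2],\qquad \varepsilon^3R^5.$$

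*Proof.* Both $t$ and $|D|^2$ are $O(n)$, and $P_\theta(|Y|>R^{1/4})$ is smaller than any power of $1/n$. So $|Y|$ may be replaced by $R^{1/4}$.

For the first quantity, $\lambda\le n^{-3}$ when $|U|\le R^{1/2}$, and $1+|U|\le2R^{-1/2}|U|^2$ otherwise. For the second, splitting at $|s|=n^{1/4}$ and using $E|s|^8<\infty$ gives
$$E[|s|t]\le n^{1/4}\tau+Cn^{-3/4}.$$
The third is at most $C\varepsilon^2\sqrt{\mathcal E}\le C\varepsilon(\varepsilon^2+\mathcal E)$. The last two follow from $\varepsilon R^5\to0$. ∎

**Lemma A.3.** *Let $G_j=\nabla^jg(z|\theta)/g(z|\theta)$ and $q=\sum_{j=1}^3\varepsilon^jG_j[B,\dots,B]/j!$. For every prior and every function $\phi$ with $|\phi|\le1$,*
$$\langle\phi\rangle^z=\langle\phi\rangle+\operatorname{Cov}(\phi,q)\big(1-\langle q\rangle+\langle q\rangle^2\big)+\varepsilon\ell_a(z)\operatorname{Cov}(\phi,\lambda U^a)+O_z(\varepsilon^4R^4+\varepsilon^2Rt).$$

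*Proof.* Let $\Lambda=g(z|\vartheta)/g(z|\theta)$. For $\theta'\in\Theta$ and $j\le4$,
$$E_z\big[M^i|\nabla^jg(z|\theta')|/g(z|\theta)\big]\le CE_{\theta'}M^{i+j}\le C.$$
So the Taylor remainder of order $j$ of $\Lambda$ is $O_z(\varepsilon^j|U|^j)$. Apply this with $j=2$ to $\lambda\Lambda$ and with $j=4$ to $(1-\lambda)\Lambda$. Since $\varepsilon|U|\le C$, we obtain
$$\Lambda=1+q+\rho,\qquad \rho=\varepsilon\ell_a(z)\lambda U^a+O_z(\varepsilon^4R^4+\varepsilon^2\lambda|U|^2).\tag{9}$$

The difference $F=\langle\phi\rangle^z-\langle\phi\rangle$ satisfies $|F|\le2$ and $F\langle\Lambda\rangle=\operatorname{Cov}(\phi,\Lambda)$. Hence
$$|F|\le4\langle|\Lambda-1|\rangle=O_z(\varepsilon\langle|U|\rangle).$$
Both $|U|$ and $\lambda|U|$ increase with $|U|$, so $\langle|U|\rangle\langle\lambda|U|\rangle\le t$. The two bounds on $F$ therefore give $F\langle\rho\rangle=O_z(\varepsilon^4R^4+\varepsilon^2t)$. Consequently
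$$(1+\langle q\rangle)F=\operatorname{Cov}(\phi,q)+\varepsilon\ell_a(z)\operatorname{Cov}(\phi,\lambda U^a)+O_z(\varepsilon^4R^4+\varepsilon^2t).$$
Multiply by $1-\langle q\rangle+\langle q\rangle^2-\langle q\rangle^3$, and use $|q|\le CM^3\varepsilon R$ and $|F|\le2$. ∎

**Lemma A.4.** *Let $A(\theta)$ be smooth.*

*(a) If $\psi$ is a product of weight $j\in\{1,2,3\}$, then*
$$E\Big[A\Big(\mathcal D^a\psi-I^{ab}\frac{\partial\psi}{\partial m^b}\Big)\Big]=\varepsilon EQ_\psi+O\big(R^j\{\varepsilon^2R^3+\tau+\varepsilon E[|s|t]\}\big).$$
*Here $Q_\psi$ is a fixed combination of products of weights $j$ and $j+2$. Its coefficients are smooth, possibly multiplied in weight $j$ by a component of $s$.*

*(b) $\varepsilon E[A\kappa^{abc}]\simeq0$ and $\varepsilon E[Am^a(\kappa^{bc}-I^{bc})]\simeq0$.*

*(c) $E[I_{ab}\operatorname{Cov}(B^a,U^b)]\simeq p-\varepsilon E[(s_a+\gamma_a)m^a]$.*

*Proof.* (a) Write $\psi$ as a polynomial in the posterior moments of $B$, and apply Lemma A.3 to one factor at a time. A moment of degree $i$ is bounded by $R^i$ before and after the update. Therefore
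$$\psi^z=\psi+\varepsilon\ell_a(z)\mathcal D^a\psi+\varepsilon^2\psi_2+O_z\{R^j(\varepsilon^3R^3+\varepsilon t)\}.\tag{10}$$
Here $\psi_2$ has weight $j+2$, with coefficients that are polynomials in the first two derivatives of $\ell$ at $z$. Lemma A.3 also gives
$$\langle\lambda\rangle^z=\langle\lambda\rangle+O_z(\varepsilon Rt+\varepsilon^4R^4).\tag{11}$$

Apply (5), with derivative index $b$, to $\Psi=\varepsilon AI^{ab}\psi^z$. This gives
$$0=\varepsilon E\big[\{(\partial_b+s_b)(AI^{ab})\}\psi^z\big]+E[AI^{ab}\,\varepsilon\partial_b\psi^z]+(1+\varepsilon^2)\,\varepsilon^{-1}E[AI^{ab}\ell_b(z)\psi^z].$$
Use (6) and (11) in the middle term, and then (10) in all three terms. Since $E_z\ell_b=0$ and $E_z\ell_a\ell_b=I_{ab}$, the claim follows.

(b) Take $j=2$ in (a) and multiply by $\varepsilon$. The error is then negligible. The choice $\psi=\kappa^{bc}$ gives the first claim. The choice $\psi=m^am^b$ gives $\varepsilon E[AV^{ab;c}]\simeq0$, where
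$$V^{ab;c}=m^a(\kappa^{bc}-I^{bc})+m^b(\kappa^{ac}-I^{ac}).$$
The second claim follows from $2m^a(\kappa^{bc}-I^{bc})=V^{ab;c}+V^{ac;b}-V^{bc;a}$.

(c) Apply (5), with derivative index $c$, to $\Psi=\varepsilon(m^c)^z$, and sum over $c$. By (6), (10), (11) and Lemma A.2,
$$(1+\varepsilon^2)\,\varepsilon^{-1}E[\ell_c(z)(m^c)^z]=p-\varepsilon E[s_cm^c]+\text{negligible}.$$
Now use Lemma A.3 with $\phi=B^c/R$. We have $(G_2)_{ab}=\ell_{ab}+\ell_a\ell_b$ and $\operatorname{Cov}(B^c,B^aB^b)=\kappa^{abc}+m^a\kappa^{bc}+m^b\kappa^{ac}$. Hence
$$\begin{aligned}
\varepsilon^{-1}E_z[\ell_c(m^c)^z]={}&I_{ac}\operatorname{Cov}(B^c,U^a)+\tfrac\varepsilon2E_z[(\ell_{ab}+\ell_a\ell_b)\ell_c]\,\kappa^{abc}+\varepsilon\Gamma_{ab,c}m^a\kappa^{bc}\\
&+\varepsilon^2Q_4+O(\varepsilon^3R^5+\varepsilon R^2t),
\end{aligned}$$
where $Q_4$ is an even polynomial of weight 4. By (b), the expectation of the two terms of order $\varepsilon$ is $\simeq\varepsilon E[\gamma_am^a]$. The factor $1+\varepsilon^2$ adds $\varepsilon^2E[I_{ac}\kappa^{ac}]$ and a negligible term. ∎

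**Lemma A.5.** *Up to a negligible quantity,*
$$E\big[D^a(I_{ab}Z^b+\tfrac\varepsilon2K_{abc}Z^bZ^c)\big]=\varepsilon E[D^a(\gamma_a-s_a)].$$

*Proof.* Define
$$N_a=\varepsilon(\partial_b+s_b+S_b)(\delta_a^b+\varepsilon H_{ac}I^{cb}).$$
By (4), $N$ is orthogonal to every bounded function of $\mathbf y$. By (1), $\varepsilon\partial_bH_{ac}=-\Gamma_{ac,b}+\varepsilon Y$. Comparing with Lemma A.1(a) gives
$$I_{ab}Z^b+\tfrac\varepsilon2K_{abc}Z^bZ^c=N_a+\varepsilon(\gamma_a-s_a)+\varepsilon^2(1+|s|)Y.$$
Now $D=(\bar\theta_\pi-\hat\theta)/\varepsilon-\langle\lambda U\rangle$, and the first part is a bounded function of $\mathbf y$. So $E[D^aN_a]=-E[\langle\lambda U^a\rangle N_a]$. Since $|N|\le(1+\varepsilon|s|)Y$, Lemma A.2 disposes of this term and of the remainder. ∎

**Lemma A.6.** *Suppose that $\mathcal E+\tau=O(R^4/n)$ along a sequence of priors. Then, for every even polynomial $Q$, $EQ$ has a limit that does not depend on the sequence. Moreover $m^am^b-X^aX^b\to0$ and $\kappa^{ab}-I^{ab}\to0$ in $L^1$.*

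*Proof.* By hypothesis and Lemma A.2, the right side of Lemma A.4(a) is $O(\varepsilon R^5)$. The choices $\psi=\kappa^{bcd}$, $\psi=m^b$ and $\psi=m^b\kappa^{cd}$ show that
$$E[A\kappa^{abcd}],\qquad E[A(\kappa^{ab}-I^{ab})],\qquad E\big[A\{(\kappa^{ab}-I^{ab})\kappa^{cd}+m^b\kappa^{acd}\}\big]\tag{12}$$
are all $O(\varepsilon R^5)$ for every smooth $A$.

Next, $m-X=D+\varepsilon Y$ has $L^2$ norm $O(\varepsilon R^2)$. By (4) and (6),
$$E[AX^b\kappa^{acd}]=-\varepsilon E[(\partial_e+s_e)(AI^{be}\kappa^{acd})]=O(\varepsilon R^3+R^2\tau).$$
Hence $E[Am^b\kappa^{acd}]=O(\varepsilon R^5)$. Take $c=a$ and $d=b$, without summation, in the third quantity of (12) with $A=1$, and subtract the second with $A=I^{ab}$. This yields
$$E(\kappa^{ab}-I^{ab})^2=O(\varepsilon R^5).$$

Thus the terms of $Q$ that contain a third or fourth cumulant have mean $o(1)$. In the other terms, replace $m$ by $X$ and $\kappa^{ab}$ by $I^{ab}$. By Hölder's inequality, the $L^1$ error is
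$$O\big(\varepsilon R^5+R^2\sqrt{\varepsilon R^5}\big)=o(1).$$
What remains does not involve the prior. Its mean converges, because the moments of $X$ given $\theta$ converge boundedly to those of $N(0,I^{-1})$. ∎

**Lemma A.7.** *Suppose that $\mathcal E+\tau=O(1/n)$ along a sequence of priors $\pi_n$. If $\|u\|_w<\infty$ and $\mathcal Pu=0$, then $E(v_n+\frac12k,u)\to0$.*

*Proof.* Let $L_{n+1}$ be the likelihood of $(\mathbf y,z)$, and put
$$h_n(\theta)=\frac n{n+1}E_\theta\log\int\frac{L_{n+1}(\vartheta)}{L_{n+1}(\theta)}\,\pi_n(d\vartheta).$$
The integral equals $\langle\Lambda\rangle$ times a factor free of $z$. By symmetry in the observations and $E_z\ell_a=0$,
$$\partial_ah_n=nE_\theta[\ell_a(z)\log\langle\Lambda\rangle].$$

From (9),
$$\log\langle\Lambda\rangle=\langle q\rangle-\tfrac12\langle q\rangle^2+O_z(\varepsilon^3R^3+\varepsilon t).$$
Indeed, the error is at most $CM^6(|\langle q\rangle|^3+|\langle\rho\rangle|)$. This follows from Taylor's formula when $|\langle q\rangle|$ and $|\langle\rho\rangle|$ are at most $1/4$, and from $|\log\langle\Lambda\rangle|\le CM$ otherwise. Therefore
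$$\partial_ah_n=E_\theta[\varepsilon^{-1}I_{ab}m^b+Q_a]+O(\varepsilon R^3+\varepsilon^{-1}E_\theta t),$$
where $Q_a$ has weight 2 and smooth coefficients.

Subtract the same identity for the uniform prior, whose function we call $h_n^U$. The terms $Q_a$ cancel in $L^1$ by Lemma A.6. For the uniform prior, $v_n+\frac12k\to0$ in $L^2$ by Lemma A.1(b). With $\zeta_n(\theta)=E_\theta v_n+\frac12k$, we conclude that
$$\zeta_n-\nabla(h_n-h_n^U)\to0\quad\text{in }L^1(w).$$

The sequence $\zeta_n$ is bounded in $L^2(w)$. It is enough to show that each of its weak limit points $\zeta$ satisfies $\mathcal P\zeta=\zeta$. On the open set $\{w>0\}$, $\zeta$ is a distributional limit of gradients. By de Rham's theorem, $\zeta=\nabla h$ there for some $h\in H^1_{\mathrm{loc}}$. Truncating $h$ at high levels changes $\nabla h$ arbitrarily little in $\|\cdot\|_w$, so we may assume that $h$ is bounded.

Let $\chi$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Then
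$$|\nabla\{\chi(w/\delta)\}|\le C|s|\,1\{w\le2\delta\},$$
so $\nabla\{h\chi(w/\delta)\}\to\nabla h$ in $L^2(w)$ as $\delta\to0$. Each function $h\chi(w/\delta)$ lies in $H^1$ and has compact support, so it can be approximated by smooth functions. Hence $\mathcal P\zeta=\zeta$. ∎
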